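\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{dfn}[theorem]{Definition}

\def\A{\mathbf{A}}\def\B{\mathbf{B}}\def\D{\mathbf{D}}\def\U{\mathbf{U}}
\def\I{\mathbf{I}}\def\M{\mathbf{M}}\def\bS{\mathbf{S}}\def\bE{\mathbf{E}}
\def\W{\mathbf{W}}
\def\ba{\mathbf{a}}\def\bv{\mathbf{v}}\def\x{\mathbf{x}}\def\y{\mathbf{y}}
\def\z{\mathbf{z}}\def\w{\mathbf{w}}\def\h{\mathbf{h}}\def\g{\mathbf{g}}
\def\xs{\mathbf{x}^{\star}}\def\zs{\mathbf{z}^{\star}}
\def\xr{\hat{\mathbf{x}}}\def\zr{\hat{\mathbf{z}}}
\def\bxi{\boldsymbol{\xi}}\def\bal{\boldsymbol{\alpha}}
\def\bze{\boldsymbol{\zeta}}\def\bbe{\boldsymbol{\beta}}
\def\R{\mathbb{R}}\def\C{\mathbb{C}}\def\E{\mathbb{E}}\def\Prob{\mathbb{P}}
\def\mg{\mathsf{m}}\def\ii{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sinc}{sinc}
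\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Exact Breakdown Points of $\ell_1$ Decoding for Structured Random Sign Matrices in Corrupted Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the fraction $\eta$ of adversarially corrupted measurements that penalized $\ell_1$ minimization can correct for three families of sensing matrices built from independent random signs. For a partial circulant matrix with a random $\pm1$ generator and any fixed set of $m$ rows, the critical fraction is exactly $7/32$. Below it, $m\ge C_\eta s\log^8n$ measurements give, with high probability, exact and stable recovery of all $s$-sparse signals in $\C^n$ at once. Above it, a $6$-sparse signal defeats every choice of the penalty. The same value holds for matrices with independent $\pm1$ entries, whose threshold was known to lie strictly between $0$ and the Gaussian value $0.239\ldots$. For real sign-modulated tight frames, with frame entries of equal magnitude and a bounded column-wise orthonormal factor, the critical fraction is the Gaussian one. Two results underlie these thresholds. The first is a sharp inequality: an event of probability $7/32$ carries at most half of the $L_1$ norm of any Rademacher sum, and equality requires six coefficients of equal magnitude. The second is a law of large numbers, uniform over sparse vectors, for sign-generated matrices whose rows are identically distributed but dependent.
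\end{abstract}

\section{Introduction}
In corrupted compressed sensing, an $s$-sparse signal $\xs\in\C^n$ is observed through
\begin{align}
\y=\A\xs+\zs+\w .
\end{align}
Here $\A$ is an $m\times n$ sensing matrix, $\zs\in\C^m$ has at most $k$ nonzero entries of unrestricted size, and $\|\w\|_2\le\varepsilon$. The standard decoder is the convex program
\begin{align}\label{eq:prog}
\min_{\x,\z}\ \|\x\|_1+\lambda\|\z\|_1\qquad\text{s.t.}\qquad\|\y-\A\x-\z\|_2\le\varepsilon .
\end{align}
A guarantee is \emph{uniform} if one draw of $\A$ serves all triples $(\xs,\zs,\w)$, including those chosen by an adversary who knows $\A$. The \emph{breakdown point} is the critical ratio $k/m$ for uniform recovery by \eqref{eq:prog}, when $m$ may exceed $s$ by constant and polylogarithmic factors.

For Gaussian matrices this number is known. Cand\`es and Tao \cite{CT} showed that $\ell_1$ decoding corrects a constant fraction of errors. Dwork, McSherry and Talwar \cite{DMT} identified the critical fraction for dense signals as
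\begin{align}\label{eq:etaG}
\eta_G=\Prob\big(|G|>\sqrt{2\ln2}\big)=0.239\ldots,\qquad G\sim N(0,1),
\end{align}
and Karmalkar and Price \cite{KP} obtained the same value for sparse signals. For independent $\pm1$ entries, the threshold is positive and strictly smaller than $\eta_G$ (\cite{DMT}; see also \cite[Section 1.2]{KP}). To our knowledge, its value has not been determined.

Much less is known for the structured matrices used in practice. Zhang, Gan, Ling and Sun \cite{ZGLS} proved uniform recovery for randomly modulated unit-norm tight frames by means of a joint restricted isometry property. Their theorem assumes $m\gtrsim k\log^2k\log^2N$, where $N$ is the length of the modulating sequence, so the ratio $k/m$ that it covers tends to zero. They also observed that a sufficient condition cannot reliably rank two ensembles, and asked for an analysis through a necessary and sufficient one.

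We give such an analysis for real matrices that are linear in a vector of random signs, have identically distributed isotropic rows, and have columns of bounded covariance. Up to an arbitrarily small margin and a constant factor in the sparsity, the success of \eqref{eq:prog} is decided by the law of a single row. We then solve the resulting extremal problem. With $s$ times a polylogarithmic number of measurements, the conclusions are as follows.
\begin{itemize}
\item Every ensemble of this kind tolerates any corruption fraction below $7/32=0.21875$.
\item Partial circulant matrices with a $\pm1$ generator and matrices with independent $\pm1$ entries have breakdown point exactly $7/32$, provided $s\ge6$.
\item Real sign-modulated tight frames with a flat frame and a bounded orthonormal factor have breakdown point exactly $\eta_G$.
\end{itemize}

\subsection{Potential Applications}
Probing a sparse channel with a random binary sequence produces a partial circulant or Toeplitz matrix \cite{HBRN}. The sampling times are usually fixed by the receiver, and a jammer may know the probing sequence. For circular convolution, our result gives the exact share of samples that such a jammer must destroy to defeat $\ell_1$ decoding, whatever the sampling times are.

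The thresholds also compare designs. Random signs placed between two Hadamard transforms, as in the first experiment of \cite{ZGLS}, tolerate about $23.9\%$ of corruptions. A dense matrix of independent signs tolerates only about $21.9\%$. Once $m$ is large enough, the fast matrix is therefore the more robust one.

Finally, the case $s=n$ with independent signs is error correction over the reals at constant rate, which is the setting of \cite{CT,DMT}.

\subsection{Notations and Organization of the paper}
Let $\Sigma_s$ be the set of real unit vectors in $\R^n$ with at most $s$ nonzero entries. For $s\ge n$ it is the whole sphere. The $\ell_1$ distance from $\x$ to the $s$-sparse vectors is $\sigma_s(\x)_1$, and $\x_T$ agrees with $\x$ on $T$ and vanishes elsewhere. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The vector $\bxi$ has independent uniform $\pm1$ entries, and $\sum_i\alpha_i\xi_i$ with real $\alpha_i$ is a \emph{Rademacher sum}. The distance $W_1(\nu,\nu')$ is the supremum of $\int\phi\,d\nu-\int\phi\,d\nu'$ over $1$-Lipschitz $\phi$. The letters $C,c$ denote positive constants that may change from line to line and depend only on their subscripts.

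Section \ref{sec:prelim} defines the ensembles and gives a deterministic recovery condition. Section \ref{sec:main} contains the main results and their relation to earlier work. Section \ref{sec:num} lists exact examples, and Section \ref{sec:concl} concludes. The two long proofs are in the Appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Structured sign matrices}
\begin{dfn}\label{def:ens}
Let $b\ge1$, let $\M_1,\dots,\M_n\in\R^{m\times N}$ be deterministic, and let $\bxi\in\{\pm1\}^N$. The matrix
\begin{align*}
\A=m^{-1/2}[\M_1\bxi,\dots,\M_n\bxi]
\end{align*}
is a \emph{$b$-bounded sign ensemble} if
\begin{enumerate}
\item $\|\M_j\|\le b$ for all $j$, and
\item all rows of $\sqrt m\A$ have the law of one random vector $\ba$, with $\E\ba\ba^T=\I$.
\end{enumerate}
We write $L=\log(e(m+N))$.
\end{dfn}

No independence between rows is assumed. Isotropy forces $N\ge n$. We study three examples.

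\emph{Partial circulant matrices.} Fix $\Omega\subset\mathbb Z_n$ with $|\Omega|=m$, and put $A_{ij}=m^{-1/2}\xi_{i-j}$ for $i\in\Omega$, $j\in\mathbb Z_n$. Each $\M_j$ consists of rows of a permutation matrix. Thus $b=1$, $N=n$, and $\ba$ has independent sign entries.

\emph{Independent signs.} If the entries of $\sqrt m\A$ are independent signs, then $b=1$, $N=mn$, and $\ba$ is as before.

\emph{Modulated tight frames} \cite{ZGSL,ZGLS}. Let $\A=\U\D\B$ with $\D=\diag(\bxi)$ and
\begin{align}\label{eq:udb}
\U\in\{\pm m^{-1/2}\}^{m\times N},\quad \U\U^T=\tfrac Nm\I,\quad \B\in\R^{N\times n},\quad \B^T\B=\I,\quad \max_{l,j}|B_{lj}|\le\frac b{\sqrt N}.
\end{align}
Then $\M_j=\sqrt m\,\U\diag(\B_{(:,j)})$ has norm at most $b$, and $\ba=\B^T\bxi$.

\subsection{Recovery Condition}
Let $X$ be an integrable real random variable, and let $X^*$ be the nonincreasing rearrangement of $|X|$ on $(0,1)$. For $0<\eta\le1$, the \emph{margin} of $X$, or of its law, is
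\begin{align*}
\mg_\eta(X)=\E|X|-2\int_0^\eta X^*(t)\,dt .
\end{align*}
It is nonincreasing in $\eta$. It is positive exactly when the largest $\eta$-fraction of $|X|$ carries less than half of $\E|X|$. Put
\begin{align*}
\Lambda_\tau(x)=|x|-2(|x|-\tau)_+ .
\end{align*}
Since $\int_0^\eta X^*=\min_{\tau\ge0}[\eta\tau+\E(|X|-\tau)_+]$, we have
\begin{align}\label{eq:dual}
\mg_\eta(X)=\max_{\tau\ge0}\big[\E\Lambda_\tau(X)-2\eta\tau\big].
\end{align}
Each $\Lambda_\tau$ is $1$-Lipschitz, so the margin is $1$-Lipschitz with respect to $W_1$.

Let $\nu_\bv$ be the empirical law of the $m$ coordinates of $\sqrt m\A\bv$, and let $\Delta_T(\y)=\|\y_{T^c}\|_1-\|\y_T\|_1$. For integers $1\le k\le m$,
\begin{align}\label{eq:emp}
\mg_{k/m}(\nu_\bv)=m^{-1/2}\min_{|T|\le k}\Delta_T(\A\bv).
\end{align}
The next lemma adapts the null space arguments of \cite{DMT,KP} to the program \eqref{eq:prog}.

\begin{lemma}\label{lem:rec}
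Let $\A$ be real and $0<\delta\le1$. Set
\begin{align}\label{eq:par}
r=\lceil324\,s/\delta^2\rceil,\qquad\lambda=6\delta^{-1}\sqrt{s/m}.
\end{align}
\begin{enumerate}
\item[(a)] Suppose that $\mg_\eta(\nu_\bv)\ge\delta/2$ and $\int|t|\,d\nu_\bv\le3/2$ for all $\bv\in\Sigma_r$. Let $k\le\eta m$. Then for all $\xs\in\C^n$, $\zs\in\C^m$ and $\|\w\|_2\le\varepsilon$, every solution $(\xr,\zr)$ of \eqref{eq:prog} satisfies
\begin{align}\label{eq:err}
\|\xr-\xs\|_2\le\frac{2\sigma_s(\xs)_1}{\sqrt s}+\frac{12}\delta\Big(\frac{\sigma_k(\zs)_1}{\sqrt m}+\varepsilon\Big).
\end{align}
In particular, $(\xr,\zr)=(\xs,\zs)$ if $\xs$ is $s$-sparse, $\zs$ is $k$-sparse and $\varepsilon=0$.
\item[(b)] Suppose that $\mg_\eta(\nu_\bv)<0$ for some $\bv\in\Sigma_s$. Then for $\xs=\bv$ and $\varepsilon=0$ there is an $\lceil\eta m\rceil$-sparse $\zs$ such that $(\xs,\zs)$ does not solve \eqref{eq:prog} for any penalty $\lambda\ge0$.
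\end{enumerate}
\end{lemma}

\begin{proof}
(a) We first show that every $r$-sparse $\bv\in\C^n$ and every $|T|\le k$ satisfy
\begin{align}\label{eq:sp}
\Delta_T(\A\bv)\ge\tfrac\delta2\sqrt m\|\bv\|_2,\qquad\|\A\bv\|_1\le2\sqrt m\|\bv\|_2 .
\end{align}
For real $\bv$ this follows from \eqref{eq:emp}, with $3/2$ in place of the last factor $2$. For complex $\bv$, apply the real case to $\bv_\theta=\mathrm{Re}(e^{\ii\theta}\bv)$ and average over $\theta$. We have $|z|=\frac\pi2\,\mathrm{avg}_\theta|\mathrm{Re}(e^{\ii\theta}z)|$ for $z\in\C$. By the inequalities of Minkowski and Jensen, $\frac\pi2\,\mathrm{avg}_\theta\|\bv_\theta\|_2$ lies between $\|\bv\|_2$ and $\frac\pi{2\sqrt2}\|\bv\|_2$. This proves \eqref{eq:sp}.

Let $\h=\xr-\xs$ and $\g=\zr-\zs$. Split $\h$ into blocks $\h_0,\h_1,\dots$ of $r$ coordinates, in decreasing order of magnitude. Then $\sum_{j\ge1}\|\h_j\|_2\le\|\h\|_1/\sqrt r$. Feasibility gives $\|\A\h+\g\|_1\le2\sqrt m\varepsilon$. By \eqref{eq:sp},
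\begin{align*}
\Delta_T(\g)\ge\sqrt m\Big(\frac\delta2\|\h\|_2-\frac{3\|\h\|_1}{\sqrt r}-2\varepsilon\Big).
\end{align*}
Let $S$ index the $s$ largest entries of $\xs$, and let $T$ index the $k$ largest entries of $\zs$. Optimality gives
\begin{align*}
\Delta_S(\h)+\lambda\Delta_T(\g)\le2\sigma_s(\xs)_1+2\lambda\sigma_k(\zs)_1 .
\end{align*}
Since $\Delta_S(\h)\ge\|\h\|_1-2\sqrt s\|\h\|_2$, the choice \eqref{eq:par} makes the left side at least $\sqrt s\|\h\|_2-2\lambda\sqrt m\varepsilon$. This is \eqref{eq:err}.

(b) By \eqref{eq:emp}, some $T$ with $|T|\le\lceil\eta m\rceil$ has $\Delta_T(\A\bv)<0$. Take $\zs=-(\A\bv)_T$. The pair $(\mathbf 0,(\A\bv)_{T^c})$ produces the same measurements, and both of its components have strictly smaller $\ell_1$ norm.
\end{proof}

\section{Main Results}\label{sec:main}
We first reduce recovery to the law of one row and bound the margin of that law. We then apply the two results to the three examples.

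\subsection{A necessary and sufficient condition}
The following theorem is proved in Appendix \ref{app:lln}.

\begin{theorem}\label{thm:lln}
Let $\A$ be a $b$-bounded sign ensemble and let $\epsilon>0$. If $m\ge C_{b,\epsilon}\,sL^8$, then with probability at least $1-N^{-2}$,
\begin{align*}
\sup_{\bv\in\Sigma_s}W_1\big(\nu_\bv,\ \mathrm{Law}\langle\ba,\bv\rangle\big)\le\epsilon .
\end{align*}
\end{theorem}

It gives a condition that is necessary and sufficient, up to the margin $\delta$ and the constant ratio $r/s$.

\begin{theorem}\label{thm:iff}
Let $\A$ be a $b$-bounded sign ensemble, let $0<\delta\le1$, and let $r,\lambda$ be as in \eqref{eq:par}. If $m\ge C_{b,\delta}\,sL^8$, then with probability at least $1-N^{-2}$ the following hold for every $\eta\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\mg_\eta(\langle\ba,\bv\rangle)\ge\delta$ for all $\bv\in\Sigma_r$, then \eqref{eq:err} holds for all $\xs,\zs,\w$ and all $k\le\eta m$.
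\item[(b)] If $\mg_\eta(\langle\ba,\bv\rangle)\le-\delta$ for some $\bv\in\Sigma_s$, then some $\lceil\eta m\rceil$-sparse corruption of $\A\bv$ makes the noiseless program \eqref{eq:prog} fail for every penalty.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:lln} with sparsity $r$ and $\epsilon=\delta/2$. The margin and the first absolute moment are $1$-Lipschitz in $W_1$, and $\E|\langle\ba,\bv\rangle|\le1$. Both claims follow from Lemma \ref{lem:rec}.
\end{proof}

\subsection{A sharp inequality for Rademacher sums}
In every sign ensemble, $\langle\ba,\bv\rangle$ is a Rademacher sum of variance $\|\bv\|_2^2$. The next theorem, proved in Appendix \ref{app:ineq}, finds the worst such sum.

\begin{theorem}\label{thm:ineq}
Let $X=\sum_i\alpha_i\xi_i$ with $\|\bal\|_2=1$. There is $\tau\in[0.8,2]$ such that
\begin{align}\label{eq:key}
\E\Lambda_\tau(X)\ge\tfrac7{16}\tau .
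\end{align}
The inequality can be made strict unless $\bal$ has exactly six nonzero entries, all of equal magnitude. Consequently,
\begin{align}\label{eq:marg}
\mg_\eta(X)\ge1.6\,\big(\tfrac7{32}-\eta\big)\qquad\text{for }0<\eta\le\tfrac7{32},
\end{align}
and every event $E$ with $\Prob(E)\le7/32$ satisfies $\E[|X|\mathbf 1_E]\le\frac12\E|X|$.
\end{theorem}

The constant cannot be improved. The variable $|\xi_1+\dots+\xi_6|$ takes the values $6,4,2,0$ on $2,12,30,20$ of the $64$ sign patterns. The $14$ largest values sum to $60$, and so do the other $50$. Hence
\begin{align}\label{eq:six}
\mg_{7/32}(\xi_1+\dots+\xi_6)=0,\qquad\mg_\eta(\xi_1+\dots+\xi_6)<0\quad\text{for }\eta>\tfrac7{32}.
\end{align}

By Theorem \ref{thm:iff}(a) and \eqref{eq:marg}, every $b$-bounded sign ensemble tolerates any fraction $\eta<7/32$ once $m\ge C_{b,\eta}\,sL^8$.

\subsection{Partial random circulant matrices and independent signs}
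\begin{theorem}\label{thm:circ}
Let $n\ge6$, and let $\A$ be a partial circulant matrix with a random $\pm1$ generator and any fixed set of $m$ rows.
\begin{enumerate}
\item[(a)] Let $0<\eta<7/32$, $\delta=7/32-\eta$ and $\lambda=6\delta^{-1}\sqrt{s/m}$. If $m\ge C_\eta s\log^8n$, then with probability at least $1-n^{-2}$ the bound \eqref{eq:err} holds for all $\xs,\zs,\w$ and all $k\le\eta m$.
\item[(b)] Let $7/32<\eta\le1$. If $m\ge C_\eta\log^8n$, then with probability at least $1-n^{-2}$ there are a $6$-sparse signal and a corruption of at most $\eta m$ measurements on which the noiseless program \eqref{eq:prog} fails for every penalty.
\end{enumerate}
For independent $\pm m^{-1/2}$ entries and $s\le n$, part (a) holds when $m\ge C_\eta s\log(en/s)$ and part (b) holds when $m\ge C_\eta$, each with probability at least $1-e^{-c_\eta m}$.
\end{theorem}

\begin{proof}
In the circulant case $L\le C\log n$. Part (a) follows from Theorem \ref{thm:iff}(a) and \eqref{eq:marg}. For (b), fix $\eta'\in(7/32,\eta)$ and let $\bv$ have six entries equal to $6^{-1/2}$. By \eqref{eq:six}, Theorem \ref{thm:iff}(b) applies at $\eta'$. Moreover $\lceil\eta'm\rceil\le\eta m$ for large $m$.

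Now let the entries be independent. Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, and replace $r$ by $\min(r,n)$. Symmetrization and the contraction principle \cite[Lemma 6.3, Theorem 4.12]{LT} give, for $p\ge1$,
\begin{align*}
\Big\|\sup_{\bv\in\Sigma_r}\Big|\int\phi\,d\nu_\bv-\E\phi(\langle\ba,\bv\rangle)\Big|\Big\|_{L_p}
\le\frac4m\Big\|\sup_{\bv\in\Sigma_r}\Big\langle\sum_{i=1}^m\ba_i,\bv\Big\rangle\Big\|_{L_p}
\le C\sqrt{\frac{r\log(en/r)+p}m},
\end{align*}
where the $\ba_i$ are the rows of $\sqrt m\A$. Take $p=c\delta^2m$. By Markov's inequality, the supremum on the left is at most $\delta/4$ with probability at least $1-e^{-p}$.

Apply this to $\phi(t)=|t|$ and to $\phi=\Lambda_\tau$ for $\tau$ in a $\delta/8$-net of $[0,2]$. The function $\Lambda_\tau(x)-2\eta\tau$ is $2$-Lipschitz in $\tau$, so \eqref{eq:dual} and \eqref{eq:key} give the hypotheses of Lemma \ref{lem:rec}(a). For (b) only one vector $\bv$ is needed, and $\langle\ba,\bv\rangle$ takes seven values. Hoeffding's inequality for their empirical frequencies gives $\mg_{\eta'}(\nu_\bv)<0$ with the stated probability.
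\end{proof}

For $s=n$ and $m\ge C_\eta n$, the proof shows that $\Delta_T(\A\bv)>0$ for all $\bv\ne\mathbf0$ and $|T|\le\eta m$ when $\eta<7/32$, and that this fails when $\eta>7/32$. Thus $7/32$ is also the threshold of the decoder $\min_\x\|\y-\A\x\|_1$ of \cite{CT,DMT} for independent signs.

\subsection{Randomly modulated unit-norm tight frames}
\begin{theorem}\label{thm:udb}
Let $\A=\U\D\B$ satisfy \eqref{eq:udb}, with $N\ge2$, and let $\eta\in(0,1]$ differ from $\eta_G$. If $m\ge C_{b,\eta}\,s\log^8N$, then the following holds with probability at least $1-N^{-2}$.
\begin{enumerate}
\item[(a)] If $\eta<\eta_G$, then \eqref{eq:err} holds for all $\xs,\zs,\w$ and all $k\le\eta m$, with $\delta=\mg_\eta(G)/2$ and $\lambda$ as in \eqref{eq:par}.
\item[(b)] If $\eta>\eta_G$, then a $1$-sparse signal and a corruption of at most $\eta m$ measurements make the noiseless program \eqref{eq:prog} fail for every penalty.
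\end{enumerate}
\end{theorem}

\begin{proof}
If $\Prob(|G|>\tau)=\eta$, then $\mg_\eta(G)=\sqrt{2/\pi}\,(1-2e^{-\tau^2/2})$. This has the sign of $\eta_G-\eta$. For $\bv\in\Sigma_r$ we have $\langle\ba,\bv\rangle=\langle\B\bv,\bxi\rangle$, where $\|\B\bv\|_2=1$ and $\|\B\bv\|_\infty\le b\sqrt{r/N}\le b\sqrt{r/m}$. By the $L_1$ Berry--Esseen theorem \cite{CGS}, a unit-variance Rademacher sum is within $C\sum_i|\alpha_i|^3$ of $G$ in $W_1$. Hence
\begin{align*}
|\mg_\eta(\langle\ba,\bv\rangle)-\mg_\eta(G)|\le Cb\sqrt{r/m},
\end{align*}
which is as small as we wish. Apply Theorem \ref{thm:iff}, using some $\eta'\in(\eta_G,\eta)$ in part (b).
\end{proof}

The bounded factor $\B$ spreads every sparse vector over many signs. This excludes the extremal sum of Theorem \ref{thm:ineq} and accounts for the higher threshold.

\subsection{Comparison with related literature}
\subsubsection{Recovery from adversarial corruptions}
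The sharp thresholds in \cite{DMT,KP} and the uniform constant-fraction guarantee in \cite{Li} concern Gaussian matrices with independent entries. The upper bound $7/32$ for signs is the elementary computation \eqref{eq:six}, for which we claim no novelty. The contribution here is the matching lower bound and its transfer to dependent rows.

For randomly subsampled Gaussian circulant matrices, Dirksen, Jung and Rauhut \cite{DJR} obtained outlier-robust recovery at small sparsity. Dirksen and Mendelson \cite{DM} bounded the largest coordinates of subgaussian convolutions with a polylogarithmic loss. Theorem \ref{thm:circ} loses nothing in the corruption fraction, allows any fixed sampling set, and covers sparsity up to order $m/\log^8n$.

Compared with \cite{ZGLS}, we raise the number of corruptions from order $m/(\log^2k\log^2N)$ to the exact constant fraction. In exchange we use more logarithms in the bound on $s$, and we restrict the frame to be real and flat and the modulation to be by signs.

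\subsubsection{The two probabilistic results}
The closest predecessor of Theorem \ref{thm:lln} is the work of Cherapanamjeri and Nelson \cite{CN} on stacked Hadamard transforms with Gaussian diagonals. We take from it the idea of exposing a vector one scale at a time. Their scales use disjoint sets of independent variables. Our scales are bands of singular values, and all of them depend on the same signs. We replace independence by gaps between the bands and a supremum over the low-dimensional space that contains the coarser ones. Norms are controlled by the theorem of Krahmer, Mendelson and Rauhut \cite{KMR}, as in \cite{ZGLS}.

The proof of Theorem \ref{thm:ineq} builds on Haagerup's Fourier method for the sharp Khintchine inequality \cite{Haa}. That method needs a nonnegative Fourier weight, whereas the weight of $\Lambda_\tau$ changes sign infinitely often. We average over $\tau$ so that the weight is nonnegative away from the origin and the six-term sum is a stationary point. The constant $7/32$ and the same extremal sum also occur in the inequality $\Prob(|X|\ge\|\bal\|_2)\ge7/32$, conjectured by Hitczenko and Kwapie\'n and proved by Hollom and Portier \cite{HP}. That is a different statement, and we do not use it.

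\section{Numerical Examples}\label{sec:num}
We report exact values rather than simulations. The table gives the fraction $\eta$ at which the margin of $\xi_1+\dots+\xi_j$ vanishes, computed from binomial coefficients.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|ccccccccccc}
$j$&1&2&3&4&5&6&7&8&9&10&$\infty$\\\hline
$\eta$&$\frac12$&$\frac14$&$\frac14$&$\frac14$&$\frac{13}{48}$&$\frac7{32}$&$\frac{13}{48}$&$\frac{15}{64}$&$\frac{67}{256}$&$\frac{247}{1024}$&$0.239\ldots$
\end{tabular}
\end{center}
The sequence is not monotone. Its minimum occurs neither at the Gaussian limit nor at $j=2$, which is the extremal case of the $L_1$ Khintchine inequality.

\section{Conclusion}\label{sec:concl}
For bounded sign ensembles with enough measurements, the tolerance of $\ell_1$ decoding to adversarial corruption is governed by the law of one row. It is never below $7/32$. It equals $7/32$ for circulant and independent sign matrices, and $\eta_G$ for the modulated frames in \eqref{eq:udb}.

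These thresholds concern the program \eqref{eq:prog} and do not limit other decoders. The exponent $8$ has not been optimized, and the constant in Theorem \ref{thm:lln} is not explicit. Complex frames and the subsampled orthonormal systems of \cite{ZGLS} are not treated.

\appendices
\section{Proof of Theorem \ref{thm:lln}}\label{app:lln}
We use three known results. A random variable is called $K$-subgaussian if its $\psi_2$ norm is at most $K$.
\begin{enumerate}
\item[(F1)] \cite[Theorem 3.5(a)]{KMR} For a bounded set $\mathcal W$ of matrices and $p\ge1$, with probability at least $1-e^{-p}$,
\begin{align*}
\sup_{\W\in\mathcal W}\|\W\bxi\|_2\le C\Big(\gamma_2(\mathcal W,\|\cdot\|)+\sup_{\mathcal W}\|\W\|_F+\sqrt p\sup_{\mathcal W}\|\W\|\Big).
\end{align*}
Here $\gamma_2$ is at most a constant times Dudley's entropy integral.
\item[(F2)] \cite[Chapter 5]{BLM} Let $\bxi^{(j)}$ be $\bxi$ with its $j$-th sign reversed. If $\sum_j|F(\bxi)-F(\bxi^{(j)})|^2\le K^2$ on the whole cube, then $F-\E F$ is $CK$-subgaussian.
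\item[(F3)] \cite[Section 8.6]{Ver} Let $\mathbf0\in\mathcal Y\subset\R^m$, and suppose that $Z(\y)-Z(\y')$ is $K\|\y-\y'\|_2$-subgaussian. For $u\ge1$, with probability at least $1-Ce^{-u^2}$,
\begin{align*}
\sup_{\mathcal Y}|Z(\y)-Z(\mathbf0)|\le CK\big(w(\mathcal Y)+u\sup_{\mathcal Y}\|\y\|_2\big),
\end{align*}
where $w$ is the Gaussian width.
\end{enumerate}

\begin{lemma}\label{lem:conc}
Let $\bS$ be a real matrix with rows of norm at most $1$. For $|\omega|\le1$ and $\bze\in\C^m$, let $F=\sum_i\zeta_ie^{\ii\omega(\bS\bxi)_i}$. Then $F-\E F$ is $C\|\bS\|\|\bze\|_2$-subgaussian.
\end{lemma}
\begin{proof}
Put $\zeta_i'=\zeta_ie^{\ii\omega(\bS\bxi)_i}$. By Taylor's formula, reversing $\xi_j$ changes $F$ by at most $2|(\bS^T\bze')_j|+2\sum_i|\zeta_i|S_{ij}^2$. By Cauchy--Schwarz,
\begin{align*}
\sum_j\Big(\sum_i|\zeta_i|S_{ij}^2\Big)^2\le\|\bS\|^2\sum_{i,j}|\zeta_i|^2S_{ij}^2\le\|\bS\|^2\|\bze\|_2^2 .
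\end{align*}
So (F2) applies with $K=4\|\bS\|\|\bze\|_2$.
\end{proof}

We may assume $s\le n$. Put $\M(\bv)=\sum_jv_j\M_j$, so that $\sqrt m\A\bv=\M(\bv)\bxi$. For $\bv\in\Sigma_s$, the rows of $\M(\bv)$ are unit vectors, $\|\M(\bv)\|_F^2=m$, and $\|\M(\bv)\|\le b\sqrt s$.

\emph{Step 1. Covering numbers.} Let $\mathcal N(u)$ be the covering number of $\Sigma_s$ in the metric $\|\M(\bv)-\M(\bv')\|$. For $0<u\le2b\sqrt s$,
\begin{align}\label{eq:cov}
\log\mathcal N(u)\le Cb^2sL^2/u^2,\qquad\log\mathcal N(u)\le sL+s\log(1+2b\sqrt s/u).
\end{align}
The second bound is volumetric. The first follows from Maurey's method. Indeed, $\M(\bv)$ lies in the convex hull of the $2n$ matrices $\pm\sqrt s\M_j$. By symmetrization and the matrix Khintchine inequality \cite{Tropp}, the average of $q$ independent samples from these matrices approximates $\M(\bv)$ with expected error at most $Cb\sqrt{sL/q}$. There are at most $(2n)^q$ such averages.

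Splitting the entropy integral at $u=b$ shows that it is at most $Cb\sqrt sL^2$.

\emph{Step 2. Separated spectral bands.} For an odd function $f$ and a singular value decomposition $\M=\sum\sigma_j\mathbf p_j\mathbf q_j^T$, write $f(\M)=\sum f(\sigma_j)\mathbf p_j\mathbf q_j^T$. Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $g_t(x)=x\chi(x/t)$. Then
\begin{align}\label{eq:oplip}
\|g_t(\M)-g_t(\M')\|\le C\|\M-\M'\|\qquad\text{for all }t>0 .
\end{align}
To see this, scale to $t=1$ and pass to the symmetric dilations $\mathbf H,\mathbf H'$ of $\M,\M'$. Then use Fourier inversion for $g_1$ and the bound $\|e^{\ii\theta\mathbf H}-e^{\ii\theta\mathbf H'}\|\le|\theta|\|\mathbf H-\mathbf H'\|$.

Fix an integer $Q\ge17$, to be chosen in terms of $\epsilon$, and an offset $q\in\{0,\dots,Q-1\}$. Put $t_l=Q^{q+lQ}$ for $l\ge-1$. Let $J\ge0$ be the least index with $t_J\ge b\sqrt s$. Then $J+1\le C_bL$ and $t_J\le Q^Qb\sqrt s$. Define
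\begin{align*}
f_0=g_{t_0},\qquad f_l=g_{t_l}-g_{Qt_{l-1}/2}\quad(1\le l\le J),
\end{align*}
\begin{align*}
\bS_l(\bv)=f_l(\M(\bv)),\qquad\bE(\bv)=\M(\bv)-\sum_{l=0}^J\bS_l(\bv).
\end{align*}
On the positive axis, $0\le f_l(x)\le x$. The function $f_0$ is supported in $[0,2t_0]$, and $f_l$ is supported in $I_l=[Qt_{l-1}/2,2t_l]$ for $l\ge1$. These intervals are disjoint.

For $l\ge1$, let $m\,e_l(\bv)$ be the sum of the squared singular values of $\M(\bv)$ that lie in $I_l$. Then $\sum_{l\ge1}e_l\le1$. We have $\|\bS_l\|\le2t_l$ for all $l$, and
\begin{align}\label{eq:bands}
\|\bS_l\|_F^2\le me_l,\qquad\rank\bS_l\le\frac{4me_l}{(Qt_{l-1})^2}\qquad(l\ge1).
\end{align}
The ranges of the $\bS_l(\bv)$ are mutually orthogonal. Since $\sum_l\bS_l\bS_l^T\preceq\M\M^T$, the squared norms of the $i$-th rows of $\bS_0,\dots,\bS_J$ sum to at most $1$.

On $[0,t_J]$, the function $x-\sum_lf_l(x)$ lies between $0$ and $x$ and vanishes outside $\bigcup_l(t_l,Qt_l)$. These unions are disjoint for different offsets. Hence each $\bv\in\Sigma_s$ has an offset $q(\bv)$ for which
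\begin{align}\label{eq:rem}
\|\bE(\bv)\|_F^2\le m/Q .
\end{align}

\emph{Step 3. Uniform norm bounds.} Keep $q$ fixed, and let $\gamma=C_b\sqrt sL^2$ with a large constant. With probability at least $1-e^{-4L}$,
\begin{align}\label{eq:norm}
\|\W\bxi\|_2\le C\|\W\|_F+\gamma,\qquad\|\bE(\bv)\bxi\|_2\le C\|\bE(\bv)\|_F+L\gamma
\end{align}
for all $\bv,\bv'\in\Sigma_s$, all $l$, and all $\W$ of the form $\M(\bv)$, $\bS_l(\bv)$ or $\bS_l(\bv)-\bS_l(\bv')$.

Indeed, by Step 1 and \eqref{eq:oplip}, each of these families has entropy integral at most $Cb\sqrt sL^2$. For the family $\bE(\bv)$ there is an extra factor $J+2$. Apply (F1) with $p=C_bL$ to the members of Frobenius norm at most $2^j$, for $0\le j\le\log_2(4\sqrt m)$, and take a union bound.

From now on assume $m\ge C_{b,Q}\,sL^8$. In particular, $(J+1)\gamma^2\le m$.

\emph{Step 4. A telescoping sum.} Fix $|\omega|\le1$ and a deterministic $\bbe\in[-1,1]^m$. Define
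\begin{align*}
\varphi_{i,l}(\bv)=\E e^{\ii\omega(\bS_l(\bv)\bxi)_i}=\prod_j\cos\big(\omega\,\bS_l(\bv)_{ij}\big),\qquad\Pi_{i,l}(\bv)=\prod_{p=l}^J\varphi_{i,p}(\bv).
\end{align*}
Since $\cos x\ge e^{-x^2}$ on $[-1,1]$, we have $e^{-1}\le\Pi_{i,l}\le1$. Put
\begin{align*}
G_l(\bv)=\frac1m\sum_{i=1}^m\frac{\beta_i}{\Pi_{i,l}(\bv)}\exp\Big(\ii\omega\sum_{p=l}^J(\bS_p(\bv)\bxi)_i\Big),\qquad D_l=G_l-G_{l+1},
\end{align*}
so that $G_{J+1}=m^{-1}\sum_i\beta_i$. We bound $D_l$ in two stages.

\emph{1) Passing to a net.} Let $\theta=1/(Q(J+1))$. Let $\mathcal V_l\subset\Sigma_s$ be a minimal net of radius $\theta t_{l-1}$ in the metric of Step 1. For $\bv\in\Sigma_s$, let $\bv'$ be a nearest point of $\mathcal V_l$.

For $p\ge l$, the matrix $\bS_p(\bv)-\bS_p(\bv')$ has norm at most $C\theta t_{l-1}$ and rank at most $m/t_{p-1}^2$. The rank bound follows from \eqref{eq:bands} if $p\ge1$, and from $t_{-1}\le1$ if $p=0$. Therefore
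\begin{align*}
\sum_{p\ge l}\|\bS_p(\bv)-\bS_p(\bv')\|_F\le C\theta\sqrt m .
\end{align*}
The map $\mathbf c\mapsto\sum_j\log\cos(\omega c_j)$ is $2$-Lipschitz on the Euclidean unit ball. So the weights $1/\Pi_{i,l}$ and $1/\Pi_{i,l+1}$ change by at most $C\theta$ on average over $i$. The exponentials are controlled by \eqref{eq:norm}. This gives
\begin{align}\label{eq:repl}
|D_l(\bv)-D_l(\bv')|\le C\theta+C(J+1)\gamma/\sqrt m .
\end{align}

\emph{2) A fixed net point.} Fix $\bv'\in\mathcal V_l$, and evaluate all matrices and weights at $\bv'$. For deterministic $\y\in\R^m$, let
\begin{align*}
Z(\y)=\frac1m\sum_i\frac{\beta_i}{\Pi_{i,l}}\,e^{\ii\omega y_i}\big(e^{\ii\omega(\bS_l\bxi)_i}-\varphi_{i,l}\big).
\end{align*}
Then $D_l(\bv')=Z(\sum_{p>l}\bS_p\bxi)$. The argument of $Z$ depends on $\bxi$. Under \eqref{eq:norm}, however, it belongs to the deterministic Minkowski sum
\begin{align*}
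\mathcal Y=\sum_{p>l}\big\{\y\in\mathrm{range}(\bS_p):\ \|\y\|_2\le C\sqrt{me_p(\bv')}+\gamma\big\}.
\end{align*}
By orthogonality, $\mathcal Y$ has radius at most $C\sqrt m$. By \eqref{eq:bands},
\begin{align*}
w(\mathcal Y)\le C\sum_{p>l}\frac{me_p(\bv')+\gamma\sqrt m}{Qt_{p-1}} .
\end{align*}
Lemma \ref{lem:conc} shows that $Z(\mathbf0)$ is $Ct_l/\sqrt m$-subgaussian, and that $Z(\y)-Z(\y')$ is $Ct_l\|\y-\y'\|_2/m$-subgaussian. Apply (F3) with $u^2=\log|\mathcal V_l|+C_bL$. By \eqref{eq:cov}, $t_lu\le C_{b,Q}\sqrt sL^2$. Outside an event of probability $e^{-4L}$, and under \eqref{eq:norm}, we obtain for all $l$ and all $\bv'\in\mathcal V_l$
\begin{align}\label{eq:net}
|D_l(\bv')|\le\frac CQ\sum_{p>l}\frac{t_l}{t_{p-1}}\,e_p(\bv')+C_{b,Q}L^2\sqrt{s/m}.
\end{align}

The net point attached to $\bv$ varies with $l$, so we compare its energies with those of $\bv$. Let $m\tilde e_p(\bv)$ be the sum of the squared singular values of $\M(\bv)$ in $[Qt_{p-1}/4,4t_p]$. These intervals are disjoint because $Q\ge17$, so $\sum_p\tilde e_p(\bv)\le1$. By Weyl's inequality, corresponding singular values of $\M(\bv)$ and $\M(\bv')$ differ by at most $t_{l-1}$. Hence $e_p(\bv')\le4\tilde e_p(\bv)$ for $p>l$.

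Since $\sum_{l<p}t_l/t_{p-1}\le2$, summing \eqref{eq:repl} and \eqref{eq:net} over $l$ gives
\begin{align*}
\sup_{\bv\in\Sigma_s}|G_0(\bv)-G_{J+1}|\le\frac CQ+C_{b,Q}L^4\sqrt{s/m}\le\frac{C}Q .
\end{align*}
We restore the remainder $\bE(\bv)$ using \eqref{eq:rem} and \eqref{eq:norm}. For each fixed $(q,\omega,\bbe)$, with probability at least $1-e^{-3L}$,
\begin{align}\label{eq:star}
\Big|\frac1m\sum_i\beta_i\Big(\frac{e^{\ii\omega(\M(\bv)\bxi)_i}}{\Pi_{i,0}(\bv)}-1\Big)\Big|\le\frac C{\sqrt Q}\qquad\text{for all }\bv\in\Sigma_s\text{ with }q(\bv)=q .
\end{align}

\emph{Step 5. Removing the weights.} Fix $\bv$, take $q=q(\bv)$, and let $\varphi_\bv=\E e^{\ii\omega\langle\ba,\bv\rangle}$, a real number. The rows have a common law, so $\E e^{\ii\omega(\M(\bv)\bxi)_i}=\varphi_\bv$ for every $i$.

Choose $\beta_i=\mathrm{sign}(\varphi_\bv/\Pi_{i,0}(\bv)-1)$ and take the expectation of the sum in \eqref{eq:star}. Its modulus is always at most $e+1$, so the exceptional event contributes at most $1/Q$. We obtain the deterministic inequality
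\begin{align}\label{eq:det}
\frac1m\sum_i\Big|\frac{\varphi_\bv}{\Pi_{i,0}(\bv)}-1\Big|\le\frac C{\sqrt Q}\qquad\text{for every }\bv\in\Sigma_s .
\end{align}
Now use \eqref{eq:star} with all $\beta_i=1$, once for each offset. Multiply by $\varphi_\bv$ and apply \eqref{eq:det}. For each fixed $|\omega|\le1$, with probability at least $1-Qe^{-3L}$,
\begin{align}\label{eq:cf}
\sup_{\bv\in\Sigma_s}\Big|\int e^{\ii\omega t}\,d\nu_\bv(t)-\E e^{\ii\omega\langle\ba,\bv\rangle}\Big|\le\frac C{\sqrt Q}.
\end{align}
On the same event, \eqref{eq:norm} bounds the second moment of every $\nu_\bv$ by an absolute constant $C_0$.

\emph{Step 6. From characteristic functions to $W_1$.} For each $\epsilon>0$ there is $\epsilon'>0$ with the following property. Suppose that $\nu$ has second moment at most $C_0$, that $\nu'$ is the law of a unit-variance Rademacher sum, and that their characteristic functions differ by at most $\epsilon'$ on $\epsilon'\mathbb Z\cap[-1,1]$. Then $W_1(\nu,\nu')\le\epsilon$.

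Suppose not, and take counterexamples with $\epsilon'\to0$. The second moments are bounded, so along a subsequence both laws converge in $W_1$, to limits $\nu_\infty$ and $\nu_\infty'$. By equicontinuity, the characteristic functions of the limits agree on $[-1,1]$. The law $\nu_\infty'$ is subgaussian. Thus the characteristic function of $\nu_\infty$ is smooth at $0$, and $\nu_\infty$ has all moments, equal to those of $\nu_\infty'$. A subgaussian law is determined by its moments. So $\nu_\infty=\nu_\infty'$, a contradiction.

Choose $Q$ so that the right side of \eqref{eq:cf} is at most $\epsilon'$, and take a union bound over the grid of frequencies. The failure probability is at most $C_\epsilon(m+N)^{-3}\le N^{-2}$. \qed

\section{Proof of Theorem \ref{thm:ineq}}\label{app:ineq}
By \eqref{eq:dual}, it suffices to prove \eqref{eq:key} and the claim about strictness. Both are invariant when $X$ and $\tau$ are scaled together. We may assume $\alpha_1\ge\alpha_2\ge\dots>0$.

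\emph{Step 1. One large coefficient.} Suppose that $\alpha_1^2\ge\frac14\|\bal\|_2^2$. Scale so that $\alpha_1=1$, and write $X=\xi_1+Y$ with $\E Y^2\le3$. Checking the ranges $|y|\le1$, $1\le|y|\le3$ and $|y|\ge3$ gives
\begin{align*}
\tfrac12\big[\Lambda_2(y+1)+\Lambda_2(y-1)\big]=1-(|y|-3)_+\ge1-y^4/256 .
\end{align*}
Since $\E Y^4\le3(\E Y^2)^2\le27$, we get $\E\Lambda_2(X)\ge229/256>7/8$. So \eqref{eq:key} holds strictly with $\tau=2$, and $\tau/\|\bal\|_2\in[1,2]$.

In the remaining case, scale so that $\|\bal\|_2^2=3/2$. Put $p_i=3/(2\alpha_i^2)$. Then $p_i\ge4$ and $\sum_i1/p_i=1$.

\emph{Step 2. An averaged test function.} Define
\begin{align*}
\kappa=12\ln2-\frac{37}5=0.91776\ldots,\qquad\mu=\frac9{10\kappa-3}=1.45686\ldots,\qquad\rho=\mu-1,\qquad R=2\mu-1 .
\end{align*}
Let $\tau$ be uniform on $[1,R]$, so that its mean is $\mu$. Put $f(x)=\E_\tau\Lambda_\tau(x)$. We will prove
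\begin{align}\label{eq:goal}
\E f(X)\ge\tfrac7{16}\mu,
\end{align}
with strict inequality unless every $p_i$ equals $6$. Some $\tau\in[1,R]$ then satisfies \eqref{eq:key}, and $\tau/\|\bal\|_2\in[0.8,2]$.

Use the identities $|x|=\frac2\pi\int_0^\infty(1-\cos tx)t^{-2}dt$ and $2(|x|-\tau)_+=|x-\tau|+|x+\tau|-2\tau$. With $\sinc x=\sin x/x$, they give
\begin{align}\label{eq:four}
f(x)=\frac2\pi\int_0^\infty(1-\cos tx)\,V(t)\,\frac{dt}{t^2},\qquad V(t)=1-2\cos(\mu t)\sinc(\rho t).
\end{align}
Clearly $V\ge-1$. We claim that
\begin{align}\label{eq:pos}
V(t)\ge0\qquad\text{for }t\ge t_0:=\pi/(3\mu),
\end{align}
and we note that $t_0<0.72$. Put $x_0=2\pi\rho/\mu=1.9703\ldots$, for which $\sinc x_0<0.468$. There are three ranges.
\begin{itemize}
\item If $\pi/3\le\mu t\le5\pi/3$, then $\cos\mu t\le1/2$ and $0<\sinc\rho t\le1$.
\item If $\mu t\ge2\pi$, then $\rho t\ge x_0$, so $|\sinc\rho t|\le1/2$.
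\item Let $\mu t=2\pi-y$ with $0\le y\le\pi/3$. The function $\log\sinc$ is concave on $(0,\pi)$, and $(\rho/\mu)(1/x_0-\cot x_0)<0.3$. Hence
\begin{align*}
\cos(\mu t)\sinc(\rho t)\le0.468\,e^{0.3y-y^2/2}\le0.468\,e^{0.045}<1/2 .
\end{align*}
\end{itemize}
This proves \eqref{eq:pos}.

\emph{Step 3. Reduction to one variable.} For real $p\ge4$, put
\begin{align*}
h=\sqrt{6/p},\qquad\varphi_p(t)=|\cos(ht/2)|^p,\qquad H(p)=\frac2\pi\int_0^\infty(1-\varphi_p(t))\,V(t)\,\frac{dt}{t^2}.
\end{align*}
Define $H(\infty)$ in the same way from $\varphi_\infty(t)=e^{-3t^2/4}$.

We need an estimate near the origin. Let $\psi(z)=-z^{-1}\log\cos\sqrt z$, so that $\log\varphi_p(t)=-\frac32t^2\,\psi(3t^2/(2p))$ for $t\le t_0$. The Taylor coefficients of $\psi$ are nonnegative, $\psi(0)=1/2$, and $\psi(1)<0.616$. By convexity, $0\le\psi'\le0.116/0.8=0.145$ on $[0,0.2]$. Since $3t_0^2/8<0.2$,
\begin{align}\label{eq:small}
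|\log\varphi_p(t)-\log\varphi_{p'}(t)|\le\frac{t^4}3\Big|\frac1p-\frac1{p'}\Big|\qquad(t\le t_0,\ \ 4\le p,p'\le\infty).
\end{align}

Let $\varphi(t)=\prod_i\cos(\alpha_it)$ be the characteristic function of $X$. As in \cite{Haa}, the weighted arithmetic--geometric mean inequality gives
\begin{align*}
\Gamma(t):=\sum_i\frac{\varphi_{p_i}(t)}{p_i}-\varphi(t)\ge0\qquad\text{for all }t .
\end{align*}
For $t\le t_0$, all the cosines are positive, and $\log\varphi$ is the weighted mean of the numbers $\log\varphi_{p_i}\le0$. The exponential has second derivative at most $1$ on $(-\infty,0]$. So $\Gamma(t)$ is at most half the weighted variance of these numbers. That variance is at most their mean square distance from $\log\varphi_6(t)$. By \eqref{eq:small},
\begin{align*}
\Gamma(t)\le\frac{t^8}{648}\sum_i\frac1{p_i}\Big(1-\frac6{p_i}\Big)^2\qquad(t\le t_0).
\end{align*}
We have $\E f(X)-\sum_iH(p_i)/p_i=\frac2\pi\int_0^\infty\Gamma Vt^{-2}dt$. Using \eqref{eq:pos}, the bound $V\ge-1$, and $\frac2\pi\cdot\frac{0.72^7}{7\cdot648}<2\cdot10^{-5}$, we obtain
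\begin{align*}
\E f(X)\ge\sum_i\frac1{p_i}\Big[H(p_i)-2\cdot10^{-5}\Big(1-\frac6{p_i}\Big)^2\Big].
\end{align*}
Thus \eqref{eq:goal} and its strictness follow from
\begin{align}\label{eq:H}
H(p)\ge\tfrac7{16}\mu+10^{-4}(1-6/p)^2\qquad(p\ge4),
\end{align}
which we prove in the last two steps.

\emph{Step 4. The range $4\le p\le14$.} Expand $|\cos x|^p=\sum_{j\in\mathbb Z}c_je^{2\ii jx}$. The coefficients are even in $j$, sum to $1$, and satisfy
\begin{align*}
c_0=\frac{\Gamma_{\!E}(\frac{p+1}2)}{\sqrt\pi\,\Gamma_{\!E}(\frac p2+1)},\qquad(p+2j+2)\,c_{j+1}=(p-2j)\,c_j ,
\end{align*}
where $\Gamma_{\!E}$ is Euler's gamma function. The recurrence comes from the equation $y'\cos x+py\sin x=0$. It gives $c_j=O(|j|^{-p-1})$, and summing it over $j\ge0$ gives $\sum_j|j|c_j=pc_0/2$. By \eqref{eq:four},
\begin{align*}
H(p)=\sum_jc_jf(jh).
\end{align*}
Write $f(x)=2\mu-|x|-2K(|x|)$, where $K(x)=\E_\tau(\tau-x)_+$. Explicitly,
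\begin{align*}
K(x)=\mu-x+\frac{(x-1)_+^2}{4\rho}\quad(0\le x\le R),\qquad K(x)=\frac{(R-x)_+^2}{4\rho}\quad(x\ge1).
\end{align*}
In the present range $h\le R$, $2h\ge1$ and $3h\ge R$. Put $u=1/h$ and $d=u-1$, so that $p=6u^2$ and $-0.1836\le d\le0.53$. Then $H(p)=2\mu-c_0P$, where
\begin{align}\label{eq:P}
P=3u+2\mu+\frac{12u(\mu u-1)}{3u^2+1}+\frac{3\big[(-d)_+^2+\vartheta(u)(Ru-2)_+^2\big]}{\rho\,(3u^2+1)},\qquad\vartheta(u)=\frac{3u^2-1}{3u^2+2}.
\end{align}

Next we bound $c_0$. With $x=p/2$, Gauss's summation formula gives Watson's expansion \cite{Wat}
\begin{align*}
\frac1{\pi c_0^2}=x\,{}_2F_1\big(-\tfrac12,-\tfrac12;x;1\big)=x+\frac14+\sum_{j\ge2}\frac{((-\frac12)_j)^2}{j!\,(x+1)\cdots(x+j-1)} .
\end{align*}
Every term is convex in $x$, so $c_0^{-2}$ is convex in $p$. At $p=6$ we have $c_0=5/16$. The logarithmic derivative of $c_0^{-2}$ there is the difference of the digamma values at $4$ and $7/2$, which is $2\ln2-37/30=\kappa/6$. The tangent line at $p=6$ and the inequality $0<\kappa<1$ give
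\begin{align*}
\Big(\frac5{16c_0}\Big)^2\ge1+\kappa(u^2-1)\ge(1+\kappa d)^2 .
\end{align*}
Consequently,
\begin{align}\label{eq:gap}
H(p)-\tfrac7{16}\mu=c_0\Big(5\mu\cdot\frac5{16c_0}-P\Big)\ge c_0\big(5\mu(1+\kappa d)-P\big).
\end{align}
The definition of $\mu$ says that $5\mu\kappa=\frac32(\mu+3)$. This makes the terms linear in $d$ cancel. Indeed, substitute the identities
\begin{align*}
\frac{12u^2}{3u^2+1}=3+\frac32d-\frac{3d^2(3u+1)}{2(3u^2+1)},\qquad\frac{12u}{3u^2+1}=3-\frac32d+\frac{9d^3}{2(3u^2+1)}
\end{align*}
into \eqref{eq:P}. We find that $5\mu(1+\kappa d)-P=3\Xi/(3u^2+1)$, where
\begin{align*}
\Xi=d^2\Big[2\mu+\frac32(\mu+1)d\Big]-\frac{(-d)_+^2+\vartheta(u)(Ru-2)_+^2}\rho .
\end{align*}
We show that $\Xi\ge0.04\,d^2$.

\emph{1) $-0.1836\le d\le0$.} Here $Ru<2$, so
\begin{align*}
\Xi\ge d^2\,(2.9137-3.6854\cdot0.1836-2.1889)\ge0.04\,d^2 .
\end{align*}

\emph{2) $0\le d\le0.53$.} Here $Ru-2=Rd-(2-R)\le1.752\,d$, so $(Ru-2)_+^2/\rho\le6.72\,d^2$. The function $\vartheta$ is concave for $u\ge1$. Its tangent at $u=2/\sqrt3$ gives $\vartheta(u)\le0.411+0.578\,d$. Therefore
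\begin{align*}
\Xi\ge d^2\big[2.913+3.685\,d-6.72\,(0.411+0.578\,d)\big]\ge d^2(0.151-0.2\,d)\ge0.04\,d^2 .
\end{align*}

The coefficient $c_0$ decreases in $p$ and equals $\binom{14}72^{-14}>0.2$ at $p=14$. Also $3u^2+1\le8$. By \eqref{eq:gap}, $H(p)-\frac7{16}\mu\ge0.003\,d^2$. Finally, $(1-6/p)^2=d^2(u+1)^2/u^4\le7.5\,d^2$. This proves \eqref{eq:H} for $4\le p\le14$.

\emph{Step 5. The range $p\ge14$.} We compare with the Gaussian value $H(\infty)=\E f(\sqrt{3/2}\,G)$. Let
\begin{align*}
\Psi(x)=\tfrac12\E(G-x)_+^2=\tfrac12\Big[(1+x^2)\,\Prob(G>x)-\frac{x\,e^{-x^2/2}}{\sqrt{2\pi}}\Big].
\end{align*}
Then $\Psi(\sqrt{2/3})=0.055890\ldots$ and $\Psi(R\sqrt{2/3})=0.00971\ldots$. Integrating over $\tau$ gives
\begin{align*}
H(\infty)=\sqrt{3/\pi}-\frac3\rho\Big[\Psi\big(\sqrt{2/3}\big)-\Psi\big(R\sqrt{2/3}\big)\Big]>0.6739 .
\end{align*}
Now $H(p)-H(\infty)=\frac2\pi\int_0^\infty(\varphi_\infty-\varphi_p)Vt^{-2}dt$. We split the integral into three parts. On the first two, $\varphi_p\le\varphi_\infty$ because $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$.

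On $[0,t_0]$, \eqref{eq:small} gives $\varphi_\infty-\varphi_p\le t^4/(3p)$. This part is at least $-\frac2\pi\cdot\frac{0.72^3}{9\cdot14}>-0.0019$.

On $[t_0,\pi/h]$, the integrand is nonnegative by \eqref{eq:pos}.

On $[\pi/h,\infty)$, we have $0\le V(t)\le1+2/(\rho t)$. Substitute $x=ht/2$, note that $h/\rho<1.44$, and sum over the periods of $|\cos x|$. This part is at least
\begin{align*}
-\frac h\pi\int_{-\pi/2}^{\pi/2}\cos^p\!x\;\Theta(x)\,dx,\qquad\Theta(x)=\frac12\sum_{j\ge1}\sum_\pm\Big[\frac1{(j\pi\pm x)^2}+\frac{1.44}{(j\pi\pm x)^3}\Big].
\end{align*}
The function $\Theta$ is a power series in $x^2$ with nonnegative coefficients, and
\begin{align*}
\Theta(0)=\frac16+1.44\,\frac{\zeta(3)}{\pi^3}<0.2225,\qquad\Theta\Big(\frac\pi2\Big)=\frac12-\frac2{\pi^2}+1.44\,\frac{7\zeta(3)-4}{\pi^3}<\Theta(0)+0.28 .
\end{align*}
Hence $\Theta(x)\le0.2225+0.28\,(2x/\pi)^2\le0.2225+0.28\sin^2x$. The mean of $\sin^2x$ against the weight $\cos^px$ is $1/(p+2)\le1/16$. The product $hc_0$ decreases in $p$ and is less than $0.1372$ at $p=14$. So the third part is at least $-0.1372\cdot0.24>-0.033$.

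Altogether, $H(p)>0.6739-0.0019-0.033=0.639$, whereas $\frac7{16}\mu+10^{-4}<0.6375$. This proves \eqref{eq:H} for $p\ge14$ and completes the proof. \qed

\end{document}
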